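# NEAR-OPTIMAL MYOPIC PRICING WITH TWO PARAMETERS AND MANY PEAKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper shows that a misspecified two-parameter model can solve a non-parametric global optimization problem without experiments. A monopolist knows only that valuations on a bounded interval have a density with a given Lipschitz constant, so his profit may have many local peaks. He observes profit with a normal shock of arbitrarily small, fixed variance. He fits a parabola of small, fixed curvature by projected constant-gain least squares, and always charges the price at its peak. For suitable constants, a patient monopolist earns within $\epsilon$ of the *global* maximum profit, uniformly over any compact set of nondegenerate distributions. If he first makes one small random adjustment to the way he records profit, the guarantee holds uniformly over the whole class, with no restriction on shape. We obtain no rate in $\epsilon$.

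KEYWORDS. Underspecification, Least squares learning, Incomplete learning, Global optimization, Dominant algorithm

## 1. INTRODUCTION

This paper studies a monopolist who knows almost nothing about the shape of demand. He fits a two-parameter model to his profits and always charges the price that the fitted model recommends. We ask whether he can earn nearly as much as a fully informed monopolist, and show that he can, even if his profit has many local peaks.

Cho and Libgober (2025) argue that a decision maker may choose a misspecified model because it is cheap and still leads to the right action. They construct a linear demand algorithm that is $\epsilon$ dominant over a non-parametric class of distributions. Besbes and Zeevi (2015) obtained an earlier sufficiency result for linear models. Both results rest on two supports. First, the seller departs from his model's recommendation in order to measure the slope of demand. Second, a shape restriction, such as an increasing hazard rate, ensures that this local information points to the global optimum.

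Each support looks indispensable. Sellers who stop experimenting can settle on a wrong price (Rothschild (1974), McLennan (1984)). Myopic least squares can fail even under a correct specification (Lai and Robbins (1982), den Boer and Zwart (2014)). Slivkins, Xu, and Zuo (2025) and Kaji, Kandori, and Yamamoto (2026) establish such failures in considerable generality. And without a shape restriction, the mean dynamics of Cho and Libgober follow marginal revenue to the nearest local peak.

We remove both supports. The monopolist discounts old data at a small constant rate and uses a model that is deliberately too flat. When his price stops moving, he forgets the slope, and ordinary noise eventually throws the price far away. The flat model predicts little gain from any change. A substantially better price therefore produces a favorable surprise and is pursued, while a worse price is abandoned. The resulting search is global, although every price is a best response to the current estimate.

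Several ingredients have precedents. Keskin and Zeevi (2018) showed that limited memory can replace forced exploration in a correctly specified model with one unknown parameter. That is the closest positive result we know. Adaptive control has long recognized that a lack of excitation causes bursts (Anderson (1985)). Escapes from self-confirming equilibrium under constant gain are the subject of Cho, Williams, and Sargent (2002). Our monopolist's forecast also plays a role like the aspiration level of Gilboa and Schmeidler (1996). Our contribution is to prove that the bursts of a misspecified regression perform global optimization, uniformly over a non-parametric class.

Global guarantees are available if the seller is willing to explore. He can test a grid of prices (Kleinberg and Leighton (2003)), search with very little memory (Lyu and Huang (2026)), or inject annealing noise (Gelfand and Mitter (1991)). We do not compete with these methods on speed. Our result shows that their long-run payoff can be approached by an agent who only runs a simple regression and acts on it.

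Section 2 describes the problem and states the main result. Section 3 constructs the algorithm, and Section 4 explains informally why it works. Section 5 treats problems with many decision variables. The proof is in the appendix.

## 2. DESCRIPTION

**2.1. Demand.** In each period $t=1,2,\ldots$, the monopolist posts $p_t\in[0,1]$ to $N$ new buyers. Their valuations are drawn independently from a distribution $F$ on $[0,1]$. Let $q_t$ be the fraction who buy. The monopolist observes the profit
$$x_t=p_tq_t+u_t, \tag{2.1}$$
where the $u_t$ are independent normal shocks with mean zero and a fixed positive variance. They can be read as shocks to overhead cost. This shock is our one addition to the market of Cho and Libgober (2025), and the proof uses it. Expected profit is
$$\pi_F(p)=p(1-F(p)),\qquad \pi_F^*=\max_p\pi_F(p).$$

**2.2. Underspecification.** The monopolist knows only that $F$ belongs to
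$$\mathcal L^\eta=\{F\mid f=F' \text{ satisfies } |f(v)-f(v')|\le\eta|v-v'|\ \ \forall v,v'\}.$$
This is the class of Cho and Libgober with the increasing hazard rate requirement deleted. It is compact under uniform convergence of densities.

**Definition 2.1.** A $C^1$ function $\pi$ on $[0,1]$ is *nondegenerate* if $\pi'(0)>0>\pi'(1)$, its maximizer is unique, and $\pi'$ has finitely many zeros and changes sign at each. We call $F$ nondegenerate if $\pi_F$ is.

Every $F\in\mathcal L^\eta$ with an increasing hazard rate and $f(1)>0$ is nondegenerate. The definition allows any finite number of local peaks.

**2.3. Algorithms.** The monopolist's model of expected profit is
$$\alpha+\beta p-\tfrac{\kappa}{2}p^2, \tag{2.2}$$
where $\kappa>0$ is fixed. Algorithm $\mathcal A(\kappa,a)$ estimates $(\alpha,\beta)$ by recursive least squares with constant gain $a$. It projects $\beta$ onto $[0,\kappa]$ and charges the maximizer $\beta/\kappa$. Its dependent variable is $y_t=x_t$.

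The mixed algorithm $\mathcal A(\kappa,a,\omega)$ draws $\zeta$ uniformly from $[0,\omega]$ once, before trade begins. It then runs the same recursion on the adjusted profit
$$y_t=e^{\zeta p_t}\big(x_t+\omega p_t(1-p_t)\big). \tag{2.3}$$
The adjustment is of order $\omega$. It serves to remove degeneracies, such as ties between peaks.

**2.4. Algorithm Game.** The monopolist chooses an algorithm and nature chooses $F$. His payoff, measured in actual profit, is
$$\mathcal V(\mathcal A,F)=\mathbb E(1-\delta)\sum_{t\ge1}\delta^{t-1}x_t .$$
We call $\mathcal A$ *$\epsilon$ dominant on $\mathcal K$* if $\mathcal V(\mathcal A,F)\ge\pi_F^*-\epsilon$ for all $F\in\mathcal K$. No algorithm earns more than $\pi_F^*$, so $\mathcal A$ is then an $\epsilon$ best response to every prior on $\mathcal K$.

We measure recent performance by the average $\bar\pi_t$, where $\bar\pi_1=\int_0^1\pi_F$ and $\bar\pi_{t+1}=(1-a)\bar\pi_t+a\pi_F(p_t)$.

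**Theorem 2.2.** *Fix $\eta$, $N$, the variance of $u_t$, and $\epsilon>0$.*

(1) *Let $\mathcal K\subset\mathcal L^\eta$ be a compact set of nondegenerate distributions. For every sufficiently small $\kappa$ there are $\bar a>0$ and $K$ such that, for every $a\le\bar a$, algorithm $\mathcal A(\kappa,a)$ satisfies*
$$\mathbb P(\bar\pi_t<\pi_F^*-\epsilon)\le a\qquad\forall t\ge a^{-K},\ \forall F\in\mathcal K .$$
*Each such algorithm is $\epsilon$ dominant on $\mathcal K$ for all $\delta$ sufficiently close to 1.*

(2) *There are $\kappa,a,\omega>0$ and $\underline\delta<1$ such that $\mathcal A(\kappa,a,\omega)$ is $\epsilon$ dominant on all of $\mathcal L^\eta$ for every $\delta\in(\underline\delta,1)$.*

*Proof.* See Appendix A. □

Part (1) involves no randomization by the monopolist. Part (2) involves a single draw and restricts nothing but the smoothness of demand. The exponent $K$ and the bound $\bar a$ depend on $\epsilon$, so the theorem does not give a sample size polynomial in $1/\epsilon$.

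## 3. CONSTRUCTION

Let $\nu_t$ be the discounted distribution of past prices. We take $\nu_1$ uniform on $[0,1]$, and obtain $\nu_{t+1}$ by giving weight $1-a$ to $\nu_t$ and weight $a$ to $p_t$. The algorithm stores only the mean $m_t$ and variance $V_t$ of $\nu_t$, the discounted average $Y_t$ of past $y$'s, and the price $p_t$. We set $Y_1=0$ and $p_1=1/4$.

Write $d_t=p_t-m_t$. Fitting (2.2) means regressing $y+\kappa p^2/2$ on $p$. The fitted line has slope $\kappa p_t$ and passes through the sample means. The forecast error at $p_t$ is therefore
$$r_t=y_t-Y_t-\tfrac\kappa2(V_t+d_t^2). \tag{3.1}$$
The least squares recursion is
$$\begin{aligned}
p_{t+1}&=\operatorname{proj}_{[0,1]}\left(p_t+\frac{a\,d_tr_t}{\kappa(V_t+ad_t^2)}\right), & m_{t+1}&=m_t+ad_t,\\
V_{t+1}&=(1-a)(V_t+ad_t^2), & Y_{t+1}&=Y_t+a(y_t-Y_t).
\end{aligned}\tag{3.2}$$

The state consists of four numbers, however many peaks profit has. The algorithm of Cho and Libgober stores two, because it replaces the sample moments of prices with the known moments of its experiments.

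## 4. HEURISTICS

**4.1. Runs.** By (3.2), a favorable surprise pushes the price away from $m_t$, and a disappointment pulls it back. While the slope is precisely estimated, these adjustments are too small to change the sign of $d_t$. The mean price then moves in only one direction. Since it is bounded, price variation dies out and precision is eventually lost. This happens at local peaks as well as elsewhere.

**4.2. Bursts.** When precision is low, noise can magnify $d_t$ quickly and send the price anywhere. Suppose past prices are concentrated at $m$. The expected surprise at price $p$ is then
$$\pi_F(p)-\pi_F(m)-\tfrac\kappa2(p-m)^2. \tag{4.1}$$
For small $\kappa$, this is positive on any hill appreciably higher than $\pi_F(m)$, however distant. A price that lands there is pushed outward until (4.1) vanishes on the far side of the hill. New data accumulate at that price, and profit has risen by $\kappa(p-m)^2/2$.

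**4.3. Stability.** Near the global maximum, the prices that earn at least the current average form an interval. Outside this interval the expected surprise is negative, so the price returns. Bursts continue, but they erode average profit very slowly, and a successful burst repairs the damage. We show that reaching the top takes a time polynomial in $1/a$, while leaving it takes longer than any such polynomial.

## 5. CONCLUDING REMARKS

Cho and Libgober close with a general decision problem, in which they assume that the first-order approach is valid and that the estimates converge. Our argument needs neither assumption.

Let the action lie in $[0,1]^n$. Suppose the expected payoff $W$ is nonnegative, $W(0)=0$, and $\nabla W$ is bounded by $L$ and $L$-Lipschitz. Suppose the observed payoff is a variable in $[0,1]$ with conditional mean $W$, plus the shock $u_t$. A monopolist with several products is an example.

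**Proposition 5.1.** *For every $\epsilon>0$ there is a smooth curve $\xi:[0,1]\to[0,1]^n$ and an algorithm $\mathcal A(\kappa,a,\omega)$ with the following property. For all $\delta$ close to 1, playing $\xi(p_t)$ yields at least $\max W-\epsilon$ for every such $W$.*

*Proof.* Take a smooth curve that starts and ends at $0$ and passes within $\epsilon/(2L)$ of every action. The functions $W\circ\xi$ lie in one of the classes $\Pi_{L'}$ of Section A.1, where Theorem 2.2(2) is proved for the whole class. Apply that result with $\epsilon/2$. □

Two estimated parameters thus suffice in any dimension, if the decision maker is patient enough. We do not know whether the random draw in Theorem 2.2(2) can be avoided, or whether the buyers' sampling noise alone can replace $u_t$. The analysis also assumes exact arithmetic, since $d_t$ can become extremely small between bursts.

## APPENDIX A. PROOF OF THEOREM 2.2

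### A.1. Outline of Proof

Let $\Pi_L$ be the set of $\pi:[0,1]\to[0,\infty)$ with $\pi(0)=\pi(1)=0$ and $L$-Lipschitz derivative. It is compact in $C^1$, and its members satisfy $\pi\le L$ and $|\pi'|\le L$. For some $L$, it contains $\pi_F$ for every $F\in\mathcal L^\eta$.

We study (3.2) with $y_t=\pi(p_t)+e_t$ for some $\pi\in\Pi_L$, and write $\bar\pi_t=\int\pi\,d\nu_t$. Let $\mathbb E_t$ condition on the history before $e_t$ is drawn. We use only that $e_t$ has conditional mean zero and a conditional density $\phi_t$ with
$$\mathbb E_te^{\lambda e_t}\le e^{C_0\lambda^2}\ \ \forall\lambda,\qquad \phi(|x|)\le\phi_t(x)\le C_0\ \ \forall x. \tag{A.1}$$
Here $C_0$ is fixed and $\phi$ is a fixed positive decreasing function. Both (2.1) and (2.3) satisfy (A.1), uniformly in $F$ and $\zeta\le1$.

**Definition A.1.** Let $\gamma\in(0,1)$. A function $\pi\in\Pi_L$ is *$(\gamma,\epsilon)$ admissible* if there are a price $p^\circ$ and a level $v\ge\max\{2\gamma,\max\pi-\epsilon\}$ such that:

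(i) For $|w-v|\le\gamma$, the set $\{\pi\ge w\}$ is an interval containing $[p^\circ-\gamma,p^\circ+\gamma]$. Moreover, $|\pi'|\ge\gamma$ wherever $|\pi-v|\le\gamma$.

(ii) For each $w\in[0,v+\gamma]$, there is an interval in $[p^\circ,1]$ on which $\pi'\le-\gamma$ and $\pi$ falls from $w+\gamma$ to $\max\{w-\gamma,0\}$. There is also an interval in $[0,p^\circ]$ on which $\pi'\ge\gamma$ and $\pi$ rises between the same values.

The condition becomes weaker as $\gamma$ decreases.

**Lemma A.2.** *Let $\pi\in\Pi_L$ be nondegenerate and $\epsilon>0$. For some $\gamma$, every function in a $C^1$ neighborhood of $\pi$ in $\Pi_L$ is $(\gamma,\epsilon)$ admissible.*

*Proof.* Let $p^\circ$ be the maximizer. Choose $0<v<v'<\max\pi$, with $v$ above $\max\pi-\epsilon$ and above every other critical value. For small $\gamma$, the set $\{|\pi-v|\le2\gamma\}$ consists of two intervals, one on each side of $[p^\circ-\gamma,p^\circ+\gamma]$, and $|\pi'|\ge2\gamma$ on both. This gives (i) in a neighborhood of $\pi$.

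For $w\in(0,v']$, consider the point $\sup\{p:\pi(p)>w\}$. It is not a strict local extremum, so $\pi'<0$ there. Also $\pi(1)=0$ and $\pi'(1)<0$. Hence finitely many closed intervals in $[p^\circ,1]$, on which $\pi'<0$, have images whose interiors relative to $[0,\infty)$ cover $[0,v']$. The bound on the slopes and a positive Lebesgue number of this cover persist under small perturbations in $\Pi_L$. The left side is symmetric. This gives (ii) for small $\gamma$. □

The substance of the proof is the following result.

**Proposition A.3.** *Let $\pi\in\Pi_L$ be $(\gamma,\epsilon)$ admissible and let $\kappa\le\gamma$. There are $\bar a>0$ and $K$, depending only on $L,\gamma,\epsilon,\kappa,C_0,\phi$, such that*
$$\mathbb P(\bar\pi_t<\max\pi-2\epsilon)\le a\qquad\forall a\le\bar a,\ \forall t\ge a^{-K}.$$

*Proof of Theorem 2.2, given Proposition A.3.* We have $\pi(p_t)=\bar\pi_t+(\bar\pi_{t+1}-\bar\pi_t)/a$. Summation by parts shows that the discounted averages of $\pi(p_t)$ and $\bar\pi_t$ differ by at most $2L(1-\delta)/a$. Under the hypotheses of the proposition, it follows that
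$$\mathbb E(1-\delta)\sum_t\delta^{t-1}\pi(p_t)\ge\max\pi-3\epsilon \tag{A.2}$$
for small $a$ and then for $\delta$ near 1, uniformly in $\pi$.

For part (1), Lemma A.2 and compactness give one $\gamma$ for all of $\mathcal K$. Apply the proposition and (A.2) with $\epsilon/3$.

We prove part (2) for an arbitrary expected profit $\pi_0\in\Pi_L$. Let $\omega=\epsilon\le1$. The adjusted functions
$$\pi_\zeta(p)=e^{\zeta p}\big(\pi_0(p)+\omega p(1-p)\big),\qquad \zeta\in(0,\omega],$$
lie in a common $\Pi_{L'}$. They satisfy $|\pi_\zeta-\pi_0|\le3\omega$ and $\pi_\zeta'(0)>0>\pi_\zeta'(1)$.

We claim that $\pi_\zeta$ is nondegenerate for almost every $\zeta$. This is a standard genericity argument. Put $\psi=\log(\pi_0+\omega p(1-p))$. Critical points of $\pi_\zeta$ solve $\psi'=-\zeta$. They lie in a compact subinterval of $(0,1)$, on which $\psi'$ is Lipschitz. The area formula (Evans and Gariepy (1992)) states that for each measurable subset $B$ of this subinterval,
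$$\int\#\{p\in B:\psi'(p)=z\}\,dz=\int_B|\psi''| .$$
Apply it to the whole subinterval, and to the set where $\psi''$ is zero or undefined. For almost every $\zeta$, there are then finitely many critical points, and $\pi'_\zeta$ changes sign at each. The maximizer is unique wherever the convex function $\zeta\mapsto\max_p(\psi(p)+\zeta p)$ is differentiable. This proves the claim.

Let $O_\gamma$ be the interior of the $(\gamma,\epsilon)$ admissible set in $\Pi_{L'}$. The probability that $\pi_\zeta\in O_\gamma$ is lower semicontinuous in $\pi_0$, by Fatou's lemma. By Lemma A.2, it increases to 1 as $\gamma\downarrow0$. Compactness gives one $\gamma$ for which it exceeds $1-\epsilon$ throughout $\Pi_L$.

Take $\kappa=\gamma$ and apply (A.2) whenever $\pi_\zeta\in O_\gamma$. The expected loss in actual profit is at most $3\epsilon+6\omega+L\epsilon=(9+L)\epsilon$. Since $\epsilon$ is arbitrary, part (2) follows. □

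### A.2. Preliminaries

Divide all payoffs by $\kappa$, so that $\kappa=1$ in (3.1) and (3.2). We keep the names $\pi,v,L$. Positive constants $c,C$ may change from line to line. They depend only on the quantities listed in Proposition A.3 and on constants already chosen. Throughout, $a$ is small, and $o(1)$ refers to $a\to0$.

Define
$$R(p,x)=\pi(p)-\pi(x)-\tfrac12(p-x)^2,\qquad \mathcal I(z)=\{\pi\ge v-z\}.$$
Admissibility gives a constant $g\in(0,1/4)$ with three properties.

**(P1)** For $z\in[0,g]$, the set $\mathcal I(z)$ is an interval, and $\pi(p)\le v-z-g\operatorname{dist}(p,\mathcal I(z))$ outside it.

**(P2)** If $|\pi(m)-v|\le g$, then $|\pi'(m)|\ge g$ and $m\in[g,1-g]$.

**(P3)** If $\pi(m)\le v+g$, there is $\hat p\in[2g,1-2g]$ with $|\hat p-m|\ge2g$ and $R(\hat p,m)=0$, such that $\pi'\cdot\operatorname{sign}(\hat p-m)\le-g$ on $[\hat p-g,\hat p+g]$.

The first two follow from (i). For (P3), return briefly to the original units, and let $w=\pi(m)\le v+\gamma/2$. By (i) and symmetry, we may take $m<p^\circ-\gamma$. On the decreasing interval in (ii), the function $\pi(p)-w-\kappa(p-m)^2/2$ changes sign. At its zero, $\pi(\hat p)-w\in[\kappa\gamma^2/2,\gamma/2]$. So $\hat p$ is at least $\kappa\gamma^2/(2L)$ from both ends of that interval.

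Now put
$$I_t=V_t/a,\qquad J_t=I_t+d_t^2,\qquad\sigma_t=|d_t|/J_t,\qquad\bar e_t=Y_t-\bar\pi_t .$$
Thus $I_t$ measures the precision of the slope, and $\sigma_t$ is the sensitivity of the next price to noise. We have $I_{t+1}=(1-a)J_t$ and $\bar\pi_t=\pi(m_t)+O(V_t)$. Moreover,
$$r_t=\rho_t-\bar e_t+e_t,\qquad\rho_t=\int R(p_t,x)\,d\nu_t(x)=R(p_t,m_t)+O(V_t). \tag{A.3}$$
Without the projection, the next deviation would be
$$\tilde d_{t+1}=d_t\,(1-a+r_t/J_t). \tag{A.4}$$
Since $m_{t+1}\in(0,1)$, the projection preserves the sign of $\tilde d_{t+1}$ and cannot increase its size. By (A.1), almost surely $d_t\neq0$ for all $t$.

Set
$$\Lambda=\log^2(1/a),\qquad I_*=a^{-1/10},\qquad\chi=\Lambda a^{1/20}.$$
We use the following terms.

- A *window* consists of $\lceil1/a\rceil$ consecutive periods.
- Period $t$ is *precise* if $I_t>I_*$.
- A *run* is a maximal sequence of consecutive precise periods.
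- Period $t$ is *idle* if $I_t\le I_*$ and $|d_t|\le a^{2/5}$.
- Period $t$ is *high* if $\bar\pi_t$, $\pi(m_t)$ and $\pi(p_t)$ are all at least $v$.

### A.3. Confidence Bounds

Fix a time interval $\mathcal H$ that starts after period $a^{-2}$ and whose length is at most a fixed power of $1/a$. Let $Z=0$ at its start. In precise periods, set
$$Z_{t+1}=(1-\sigma_t)Z_t+d_te_t/J_t,$$
and otherwise leave $Z$ unchanged. An *accident* is any of the following events within $\mathcal H$:

(a) $|e_t|>\Lambda$, $|\bar e_t|>\Lambda\sqrt a$, or $|Z_t|>\chi$ for some $t$;

(b) $|\sum d_ke_k|>\Lambda^2+C_0\Lambda^{-1}\sum d_k^2$ over some interval;

(c) $\sigma_t\le a^3$ throughout $\Lambda^2$ consecutive windows.

**Lemma A.4.** *The probability of an accident is at most $e^{-\Lambda/2}$.*

*Proof.* Since $e^{-\Lambda}$ is smaller than any power of $a$, we may take union bounds over periods and intervals. The bounds for $e_t$ and for (b) follow from (A.1) and the exponential Markov inequality, with $\lambda=\pm1/\Lambda$ in (b). So does the bound for $\bar e_t$, because $\bar e_{t+1}=(1-a)\bar e_t+ae_t$.

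In a precise period $\sigma_tI_*\le1$, and so
$$\mathbb E_t\cosh(\sqrt{I_*}Z_{t+1})\le\cosh(\sqrt{I_*}Z_t)^{1-\sigma_t}e^{C_0\sigma_t}\le\cosh(\sqrt{I_*}Z_t)+e^{C_0}.$$
Hence $\mathbb P(|Z_t|>\chi)\le C|\mathcal H|e^{-\Lambda}$.

For (c), let $U_t=\sigma_t^{-1/2}$, and note that $1/\sigma_t=I_t/|d_t|+|d_t|$. If the projection acts, then $|d_{t+1}|\ge\min\{m_{t+1},1-m_{t+1}\}\ge V_{t+1}$, so $1/\sigma_{t+1}\le1/a+1$. Otherwise $d_{t+1}=\tilde d_{t+1}$. The conditional density of $\tilde d_{t+1}$ is at most $C_0/\sigma_t$. Therefore
$$\mathbb E_tU_{t+1}\le C\sqrt{I_{t+1}}\,U_t+Ca^{-1/2}. \tag{A.5}$$

Fix $s\ge1$. Let $B_n$ be the event that $\sigma_s>a^3$ and $\sigma_{s+1},\ldots,\sigma_{s+n}\le a^3$. In these last $n$ periods, $|d|\le2a^2$ and $U\ge a^{-3/2}$. Always $I\le1/a$. So $I_{s+n+1}\le a$ on $B_n$ once $n\ge n_1=\lceil3a^{-1}\log(1/a)\rceil$.

Put $b_n=\mathbb E[U_{s+n};B_n]$. By (A.5), we have $b_1\le a^{-3}$ and $b_{n+1}\le b_n/a$, while $b_{n+1}\le b_n/2$ for $n\ge n_1$. Thus
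$$\mathbb P(B_n)\le a^{-n_1-3}\,2^{-(n-n_1)}\qquad(n\ge n_1).$$
Since $\sigma_1>a^3$, an occurrence of (c) ending at a given date implies $B_n$, with $s+n$ equal to that date, for some $n\ge\Lambda^2/a$. These probabilities sum to less than $e^{-1/a}$. □

**Convention.** From now on we work within $\mathcal H$, and pathwise statements refer to paths without accidents. Starting periods may be stopping times. When we say that something happens by a deadline with probability at least $x$, we mean that, given the history at the start, either it or an accident happens by then with probability at least $x$. Such bounds multiply over successive stages. Martingales are stopped at the first accident.

### A.4. Runs

In a precise period, $|r_t|/J_t=o(1)$. By (A.4), $|d_{t+1}|\le2|d_t|$, and the sign $\varsigma$ of $d_t$ is constant during a run. Thus $m_t$ is monotone during a run. Since $V_{t+1}-V_t\le ad_t^2-aV_t$, sums over a run satisfy
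$$a\sum|d_t|\le1,\qquad a\sum V_t\le2. \tag{A.6}$$
In particular, a run lasts at most $a^{-2}$ periods.

The period after a run is idle. Indeed, $(1-a)J_t\le I_*<I_t$ implies $d_t^2\le2aI_*$. A window with no precise period also contains an idle period, because $\sum d_t^2\le CI_*$ over that window. Hence

> every $2a^{-2}$ consecutive periods contain an idle period. (A.7)

During a run, each price step is at most $\chi$. The corrected price $\tilde p_t=p_t-Z_t$ is within $\chi$ of $p_t$. When the projection does not act,
$$\tilde p_{t+1}-\tilde p_t=\sigma_t\big(\varsigma\rho_t+O(\chi)\big). \tag{A.8}$$
This gives a *barrier principle*. Suppose $\varsigma\rho_t\le-c$ whenever the price lies in an interior interval of fixed length. Then the price cannot cross that interval upward during the run, because $\tilde p_t$ decreases inside it. The symmetric statement holds for downward crossings.

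**Lemma A.5.** *For every small $\theta>0$ there is $\epsilon_1>0$ with the following property. Suppose period $s$ is precise, $m_s\in[g,1-g]$, $|\pi'(m_s)|\ge g$, and $|d_s|+V_s\le\epsilon_1$. Within $\Lambda$ windows, either the run ends with $|m_t-m_s|\le\theta$, or $m_t$ moves by more than $\theta$ during the run. The second case is impossible if $\pi'(m_s)d_s<0$.*

*Proof.* Take a small constant $h$, let $\theta\le h^2$, and let $\epsilon_1\le\theta^2/25$. Let $\tau$ be the first period that is not precise, or has $|d_\tau|>h$, or has $|m_\tau-m_s|>\theta$. Before $\tau$, we have $V_t\le h^2$ and the projection does not act. By (A.4), $G_t=I_td_t$ satisfies
$$G_{t+1}=(1-a)^2G_t+(1-a)d_t\big(r_t+(1-a)d_t^2\big).$$

Consider a full or partial window before $\tau$, with initial precision $I>I_*$. Put $B=\sum d_t^2$ over this window. Since $I_t\le I+B$ throughout, summing the identity gives
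$$\Big|\sum d_tr_t\Big|\le Ch(I+B).$$
On the other hand, (A.3) gives
$$r_t=\pi'(m_s)d_t+O\big(h|d_t|+V_t+\Lambda\sqrt a\big)+e_t .$$
Use $\sum|d_t|\le\sqrt{2B/a}$, the bound $V_t\le h\sqrt{a(I+B)}$, and the absence of accident (b). We obtain
$$gB\le Ch(I+B)+C\Lambda\sqrt B+\Lambda^2\le C'h(I+B).$$
For small $h$, this implies $B\le I/10$. Precision therefore falls by at least half in each full window, and $m_t$ moves by at most $\sqrt{aI}$ in that window. So $\tau$ arrives within $C\log(1/a)$ windows, and $|m_\tau-m_s|\le4\sqrt{\epsilon_1}<\theta$.

It remains to consider $|d_\tau|>h$. While the run continues and $|m_t-m_s|\le\theta$, monotonicity of $m_t$ gives $V_t\le V_s+|m_t-m_s|\le2\theta$. So when $h/4\le|p_t-m_s|\le h/2$,
$$\varsigma\rho_t=\pi'(m_s)|p_t-m_s|+O(h^2).$$
If $\pi'(m_s)d_s<0$, the barrier principle prevents an outward crossing of this zone, so $|d_\tau|>h$ is impossible. If $\pi'(m_s)d_s>0$, it prevents an inward crossing. Then $|d_t|\ge h/8$ after $\tau$, and within one window either the run ends or $m_t$ moves by more than $\theta$. □

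### A.5. Bursts

**Lemma A.6.** *There is a constant $M$ with the following property. Starting from an idle period $s$, with probability at least $a^C$ there is a period within $3\Lambda^2$ windows in which*
$$|d_t|\ge1/4,\qquad I_t\le M+2,\qquad m_t=m_s+o(1).$$
*If $m_s\in[g,1-g]$, the probability is at least $c$.*

*Proof.* On the events constructed below, $\sum d_t^2\le C$. By the Cauchy–Schwarz inequality, $m_t$ then moves by $O(\Lambda\sqrt a)$.

*Step 1: precision falls to $M$.* Stop when $I_t\le M$, $I_t>I_*+1$, or $|d_t|>a^{1/3}$. Before then, $\mathbb E_tr_t=O(a^{1/3})$ by (A.3), and the variance of $r_t$ is bounded below by (A.1). For all real $x$,
$$|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3 .$$
Apply this to (A.4), noting that $a^{1/3}J_t=o(1)$. For a large constant $M$,
$$\mathbb E_t|d_{t+1}|^{1/2}\le(1-cJ_t^{-2})|d_t|^{1/2}\le(1-c'a^{1/5})|d_t|^{1/2}.$$
Since $|d_s|^{1/2}\le a^{1/5}$, the probability of reaching $|d_t|>a^{1/3}$ is at most $a^{1/30}$. Also $\mathbb E\sum|d_t|^{1/2}\le C$ before the stop, so $\mathbb E\sum d_t^2\le C\sqrt a$. With probability $1-o(1)$, precision therefore falls to $M$ within $\Lambda$ windows.

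*Step 2: the price becomes sensitive.* By the absence of accident (c), $\sigma_t>a^3$ within a further $\Lambda^2$ windows. Until then, $I_t\le M$. This suffices for the first claim.

For $m_s\in[g,1-g]$, we show that $\sigma_t$ reaches a small constant $h$ with probability at least $c$. Let $s_0=1/(2(M+2)^2)$ and $h^2\le s_0$. Starting at the end of Step 1, let $\tau$ be the first time that

1. $\sigma_t\ge h$, or
2. the sum of the preceding $\sigma_k^2$ reaches $s_0$, or
3. $2\Lambda^2$ windows have passed.

Since $d_t^2=J_t^2\sigma_t^2$, induction gives $I_t\le M+1$ and $|d_t|\le(M+2)\sigma_t$ through $\tau$.

Before $\tau$, we have $|\mathbb E_tr_t|\le Ch+o(1)$. Expanding (A.4) gives
$$\mathbb E_t\tilde d_{t+1}^{\,2}\ge d_t^2+\sigma_t^2\big(\mathbb E_te_t^2-Ch-o(1)\big).$$
The projection acts only if $|\tilde d_{t+1}|\ge g/2$, so it lowers this expectation by at most $C\sigma_t^4$. Hence $\mathbb E_td_{t+1}^2\ge d_t^2+c_1\sigma_t^2$, with $c_1>0$ independent of small $h$. Optional stopping yields
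$$\mathbb P(\text{exit 1})+(M+2)^2h^2\ge c_1s_0\,\mathbb P(\text{exit 2}). \tag{A.9}$$

Exit 3 has probability $O(a)$. Indeed, before $\tau$ we have $I_{t+1}\le(1-a)(1+C\sigma_t^2)I_t$, so $I_t\le a^{10}$ after $\Lambda$ windows. Within the next $\Lambda^2$ windows, there is a first period with $\sigma_t>a^3$. With probability $1-O(a)$, we then have $|d_{t+1}|\ge a^4$, and so $\sigma_{t+1}\ge1/2$. For small $h$, (A.9) now shows that exit 1 has probability at least $c$.

*Step 3: the deviation doubles.* We now have $I_t\le M+1$ and $\sigma_t\ge\underline\sigma$, where $\underline\sigma$ is $a^3$ or $h$. By (A.1), in each period there is probability at least $c$ that $|r_t|\ge3(M+3)+1$ and $d_tr_t$ points toward the endpoint of $[0,1]$ farther from $m_s$. If $J_t\le M+3$, this gives
$$|d_{t+1}|\ge\min\{2|d_t|+\sigma_t,\ 1/3\}.$$
After at most $1+\log_2(1/\underline\sigma)$ such periods, $|d_t|\ge1/4$. The preceding squared deviations sum to less than 1. This stage has probability at least $a^C$ if $\underline\sigma=a^3$, and at least $c$ if $\underline\sigma=h$. □

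### A.6. Improvement

**Lemma A.7.** *Let period $s$ be idle, with $\pi(m_s)\le v+g$. With probability at least $a^C$, there is an idle period $t$ within $4\Lambda^2$ windows such that $\pi(m_t)\ge\pi(m_s)+g^2$. If $m_s\in[g,1-g]$, the probability is at least $c$.*

*Proof.* Take $\hat p$ from (P3), and assume by symmetry that $\hat p>m_s$. Then $\pi(\hat p)\ge\pi(m_s)+2g^2$. Choose constants in the following order:

- a small $\theta$ with $2L\theta\le g^2$, and $\epsilon_1$ from Lemma A.5;
- $w>0$ with $5w\le\min\{\epsilon_1,\theta,g\}$;
- an integer $n$ with $e^{-n}\le w$;
- $b\in(0,w/2)$ with $(L+1)b\le e^{-2n}gw/4$;
- a large $M'>M+2$, specified below.

Let $A=[\hat p-w,\hat p+w]$.

*Reaching $A$.* Apply Lemma A.6. Whenever $|d_t|\ge g$ and $I_t\le M'$, the next price has a density bounded below on $(0,1)$, by (A.1). With probability at least $c$, the following prices therefore lie within $w/4$ of $\hat p$, up to and including a period $s'$ with $I_{s'}\ge M'$. This takes a bounded number of periods. The distribution $\nu_{s'}$ has mean $m_s+o(1)$ and variance $o(1)$.

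*Staying in $A$.* Follow the process from $s'$ for $n$ windows, stopping if the price leaves $A$. In the first $g/(2a)$ periods, $d_t\ge g$. Hence $I_{s'+k}\ge c(M'+k)$ throughout, with $c$ independent of $M'$. All periods after the first $g/(2a)$ are precise, so $d_t$ remains positive.

Suppose $p\in A$ is within $b$ of the upper end of $A$. Since $\pi'\le-g$ on $A$ and $R(\hat p,m_s)=0$,
$$R(p,m_s)\le-gw/2,\qquad R(p,x)\le Lb\quad\forall x\in A .$$
If instead $p\in A$ is within $b$ of the lower end,
$$R(p,m_s)\ge gw/2,\qquad R(p,x)\ge-(L+1)b\quad\forall x\in A .$$
The old distribution $\nu_{s'}$ keeps weight at least $e^{-2n}$ in $\nu_t$, and the rest of $\nu_t$ lies in $A$. By (A.3) and the choice of $b$, the drift $d_t(\rho_t-\bar e_t)/J_t$ points into $A$ in both end zones.

Each drift step is at most $C/M'$. The martingale $\sum d_te_t/J_t$ has total variance at most $C\sum_k(M'+k)^{-2}\le C'/M'$. Choose $M'$ so large that each drift step is at most $b/8$ and, by Doob's inequality, the martingale stays within $b/8$ of zero with probability at least $1/2$. On that event, neither end zone can be crossed outward. The price stays in $A$ for all $n$ windows.

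*Settling.* At the end of these windows, $\nu_t(A)\ge1-w$. So $|m_t-\hat p|\le2w$ and $|d_t|+V_t\le5w$. The period is precise, $d_t>0$, and $\pi'(m_t)\le-g$. By Lemma A.5, the run is followed within $\Lambda$ windows by an idle period with $|m-\hat p|\le2\theta$. There, $\pi(m)\ge\pi(m_s)+g^2$. □

### A.7. Stability

**Lemma A.8.** *If period $s$ is high, then $\bar\pi_t$ and $\pi(m_t)$ remain above $v-o(1)$ for the next $\Lambda^4$ windows.*

*Proof.* Let $z_t$ be the largest of $0$, $v-\bar\pi_k$ and $v-\pi(m_k)$ over $s\le k\le t$. While $z_t\le g$, put $X_t=\operatorname{dist}(p_t,\mathcal I(z_t))$. The interval $\mathcal I(z_t)$ contains $m_t$. The recursions for $m_t$ and $\bar\pi_t$ therefore give
$$z_{t+1}\le z_t+aLX_t. \tag{A.10}$$

Consider first the periods with $I_t<a^{-1/2}$. Within one window, their squared deviations sum to at most $Ca^{-1/2}$, as one sees from the precision just after the last of them. Since $X_t\le|d_t|$, they contribute at most $Ca^{1/4}$ to $a\sum X_t$.

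Now let $I_t\ge a^{-1/2}$. Write $\mathcal I(z_t)=[l,u]$, and suppose by symmetry that $p_t>u$. Let $t'$ be the later of $s$ and the start of the current run. Then $d_k>0$ for $t'\le k\le t$, so the projection can only lower the price. Whenever $p_k>u$, (P1) gives
$$\rho_k\le\pi(p_k)-\bar\pi_k\le-g(p_k-u).$$
Whenever $p_k\le u$, we have $\tilde p_{k+1}\le u+2\chi$. By (A.8), for a sufficiently large constant $C_1$,
$$(\tilde p_{k+1}-u-C_1\chi)^+\le(1-g\sigma_k)(\tilde p_k-u-C_1\chi)^+ .$$
If $t'=s$, the initial positive part is zero. Otherwise $I_{t'}\le I_*+1$, and
$$\sum_{t'\le k<t}\sigma_k\ge\sum_{t'\le k<t}\frac{d_k^2}{J_k}\ge\frac12\log\frac{I_t}{I_{t'}}\ge\frac16\log\frac1a .$$
In both cases, $X_t\le a^c$.

By (A.10), $z_t$ grows by at most $Ca^c$ per window. Since $\Lambda^4a^c\to0$, the lemma follows. □

**Lemma A.9.** *If period $s$ is high, then with probability at least $1-e^{-\Lambda}$ there is a later high period within $\Lambda^4$ windows.*

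*Proof.* Consider a path on which there is none. Fix $\theta$ and $\epsilon_1$ as in Lemma A.5, with $\epsilon_1$ small. In any period after $s$ with $|d_t|+V_t\le\epsilon_1$, we must have $\pi(m_t)\le v+g$, since the period would otherwise be high. By Lemma A.8, $|\pi(m_t)-v|\le g$, so (P2) applies.

By (A.6), every $3/\epsilon_1+1$ consecutive windows of a run contain such a period. By Lemma A.5, within $\Lambda$ further windows either the run ends or $m_t$ moves by $\theta$. Since $m_t$ is monotone, the latter happens at most $1/\theta$ times in a run. So runs last at most $C\Lambda$ windows, and idle periods recur at least every $C\Lambda$ windows.

At each idle period, $v-o(1)\le\pi(m_t)\le v+g$ and $m_t\in[g,1-g]$. By Lemma A.7, with probability at least $c$ we reach an idle period with $\pi(m)\ge v+g^2-o(1)$ within $4\Lambda^2$ windows. Such a period is high. There is time for $\Lambda^2/5$ successive attempts. They all fail with probability at most $(1-c)^{\Lambda^2/5}\le e^{-\Lambda}$. □

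### A.8. Last Part

*Proof of Proposition A.3.* Start from any period. By (A.7), an idle period occurs within $2a^{-2}$ periods. If $\pi(m)>v+g$ there, the period is high. Otherwise, at most $L/g^2+1$ successive applications of Lemma A.7 lead to an idle period with $\pi(m)>v+g$.

So there is an integer $K_0$, independent of $\mathcal H$, such that a high period occurs within $3a^{-2}$ periods with probability at least $a^{K_0}$.

Let $T=\lceil a^{-K_0-3}\rceil$. Fix $t\ge2T$, and take $\mathcal H=[t-T,\ t+a^{-2}]$. We exclude three events:

- an accident, which has probability at most $e^{-\Lambda/2}$;
- no accident and no high period in $[t-T,t]$, which has probability at most $e^{-c/a}$;
- no accident, and some high period in $[t-T,t]$ that is not followed by another within $\Lambda^4$ windows, which has probability at most $(T+1)e^{-\Lambda}$ by Lemma A.9.

For small $a$, these probabilities sum to less than $a$. Outside the three events, the last high period up to $t$ lies within $\Lambda^4$ windows of $t$. Lemma A.8 then gives $\bar\pi_t\ge v-o(1)$. In the original units, $v\ge\max\pi-\epsilon$. The proposition follows with $K=K_0+4$. □
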